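# A SHORT PROOF OF THE BREIMAN–WURTELE CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In 1964 Breiman and Wurtele [2] studied a rule for learning a hyperplane from classified observations. They assumed that the observations are drawn independently from one distribution on two bounded categories, separated with a positive margin. They proved that, with probability one, the estimates converge to a non-zero vector whose hyperplane leaves almost no individual strictly on the wrong side. This note gives a simpler proof, under the same assumptions and for their whole class of step sizes.

The difficulty is that the limit depends on the entire sample, so no observation is an independent test of it. In [2] this is met by conditioning on the past, integrating the measure of a random half-space, and controlling the error made when the current estimate is replaced by its limit. Later treatments of random projection methods use supermartingale convergence (Nedić [9]; Combettes and Madariaga [3]) or invariant measures of a Markov chain (Hermer, Luke and Sturm [6], Theorems 3.5 and 3.6).

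Here probability is never applied to the estimates. For *every* sequence of observations obeying the bound and the margin, the limit makes no error at a cluster point of the sequence. For a random sequence, almost every point is a cluster point. These two facts are the whole proof.

The ingredients are old. The estimate (3) below condenses Lemmas 1–3 of [2], in the manner of Novikoff's perceptron argument [10]. Our Lemma 2 is standard, and is essentially the nearest-neighbor lemma of Cover and Hart [4]. Cluster points take the place of the endlessly repeated samples in the classical treatment of a finite training set ([5], Chapter 5). The closest work in spirit is that of Kolobov, Reich and Zalas [7], who also reduce random sampling to a deterministic recurrence condition, for a modified method which stops after finitely many corrections. The contribution of this note is to combine these ideas so that the integration argument of [2] is no longer needed. No result from these papers is assumed.

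**2. Notation and assumptions.** Write $(Bx)$ for the inner product in $m$-dimensional Euclidean space. The two categories are sets $S_1, S_2$ in this space, and $Q$ is a distribution on their union which gives each of them positive mass.

ASSUMPTION. (a) *There is an $h$ such that $|x|\le h$ on $S_1\cup S_2$.*

(b) *For some vector $B^*$ and some $\delta>0$, we have $(B^*x)>\delta$ for $Q$-almost all $x\in S_1$ and $(B^*x)<-\delta$ for $Q$-almost all $x\in S_2$.*

(c) *The observations $X_1,X_2,\dots$ are independent, with common distribution $Q$.*

As in [2], the null set on which (b) fails is discarded. The two categories can then be treated together by putting
$$z(x)=x/|x|\ \text{ on } S_1,\qquad z(x)=-x/|x|\ \text{ on } S_2 .$$
A vector $B$ places $x$ strictly on the wrong side exactly when $(B\,z(x))<0$. The vectors $Z_n=z(X_n)$ have length one and satisfy $(B^*Z_n)\ge\gamma$, where $\gamma=\delta/h>0$. Denote their common distribution by $\mu$.

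A *cluster point* of a sequence is the limit of a subsequence. A *rational ball* is an open ball with rational center and radius.

**3. The algorithm.** The first estimate $B_1$ is a linear combination, with non-negative coefficients not all zero, of initial samples from $S_1$ and negatives of initial samples from $S_2$. Hence $(B^*B_1)>0$. Thereafter
$$B_{n+1}=B_n+t_nZ_n,\qquad 
t_n=\begin{cases}0&\text{if }(B_nZ_n)\ge0,\\ -\lambda_n(B_nZ_n)&\text{if }(B_nZ_n)<0,\end{cases}\tag{1}$$
where the $\lambda_n$ are chosen in any way from $[\theta,2]$, and $\theta\in(0,1)$ is fixed. In both cases of (1), $t_n\ge0$ and
$$(B_nZ_n)\ge -t_n/\theta. \tag{2}$$

The choice $\lambda_n=1$ is the basic algorithm of [2], and the range $[\theta,2]$ gives the wider class defined there. In the notation of that paper, $t_n=(e_n^{(1)}+e_n^{(2)})|X_n|$. The step (1) is the relaxation step of Agmon [1] and of Motzkin and Schoenberg [8].

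**4. Convergence of the algorithm.** The first lemma involves no probability, and the second does not involve the algorithm.

LEMMA 1. *For any sequence of unit vectors $Z_n$ with $(B^*Z_n)\ge\gamma$, the estimates $B_n$ converge to a finite, non-zero vector $\tilde B$, and $(\tilde Bz)\ge0$ at every cluster point $z$ of the $Z_n$.*

PROOF. A correction multiplies the component of $B_n$ along $Z_n$ by $1-\lambda_n\in[-1,1]$ and leaves the orthogonal component unchanged. So $|B_n|$ never increases, and
$$0<(B^*B_1)+\gamma\sum_{i<n}t_i\le (B^*B_n)\le |B^*|\,|B_1|. \tag{3}$$
Thus the step lengths $t_n$ have a finite sum. It follows that $t_n\to0$ and that $B_n$ has a limit $\tilde B$, which is non-zero because $(B^*\tilde B)\ge(B^*B_1)>0$. Letting $n\to\infty$ in (2), along a subsequence on which $Z_n\to z$, gives $(\tilde Bz)\ge0$. ∎

LEMMA 2. *If the $Z_n$ are independent with distribution $\mu$, then with probability one $\mu$-almost every point is a cluster point of the $Z_n$.*

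PROOF. For each $k$, a ball of measure $r>0$ is missed by all of $Z_k,Z_{k+1},\dots$ with probability $\lim_j(1-r)^j=0$. There are only countably many rational balls. So, with probability one, every rational ball which is visited only finitely often has measure zero. These countably many null balls cover all points which are not cluster points. ∎

THEOREM. *Under the Assumption of Section 2, with probability one the estimates (1) converge to a finite, non-zero vector $\tilde B$ for which*

(a) $Q\{x\in S_1:(\tilde Bx)<0\}=0$ *and* (b) $Q\{x\in S_2:(\tilde Bx)>0\}=0$.

PROOF. By Lemma 1 the limit exists and is non-zero, and the half-space $\{z:(\tilde Bz)<0\}$ contains no cluster point of the $Z_n$. By Lemma 2, its $\mu$-measure is therefore zero with probability one. This measure is the sum of the two quantities in (a) and (b). ∎

**5. Conclusions.** The proof uses only two facts from probability: $(1-r)^j\to0$, and a countable union of null sets is null. The exceptional event in Lemma 2 is determined by the observations alone and serves for all half-spaces at once. This is why the dependence of $\tilde B$ on the sample does no harm.

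For comparison, the conditioning method requires more even when it is pared down to the present problem. After (3), one must introduce a mean error such as $f(B)=\int\max\{0,-(Bz)\}\,d\mu(z)$, use the independence of $B_n$ and $Z_n$ to compare $Ef(B_n)$ with $Et_n$, interchange a limit with an expectation, and use the continuity of $f$. None of these steps occurs above. In particular, the $\lambda_n$ may even depend on future observations.

The same proof covers sampling by categories, which is suggested without proof at the end of [2]. Retain parts (a) and (b) of the Assumption. Let category $i$ supply its own stream of independent observations from $Q(\,\cdot\mid S_i)$, and let any rule decide which stream is read next. Lemma 2 applies to each stream. If a stream is read infinitely often, its cluster points are cluster points of the merged sequence, to which Lemma 1 applies. The conclusions of the theorem therefore hold almost surely on the event that both categories are sampled infinitely often.
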